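# Ill-Conditioning of Kernel Matrices: A Short Proof by Block Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous kernel and sampling locations whose Voronoi cells have comparable volumes, Zhang (2023) bounded the tail sums of the eigenvalues of the kernel matrix by those of the Karhunen–Loève eigenvalues plus a discretization error. This paper gives a short proof that compares each observation with the average of the process over its cell. The only eigenvalue theorem it needs is the max–min principle. The proof yields explicit constants for every sample size, and it bounds each eigenvalue separately.

## 1. Introduction

Kriging and Gaussian likelihood inference both require solving linear systems in the covariance matrix of the observations. When a bounded region is sampled densely, neighbouring observations are nearly redundant and this matrix has many relatively small eigenvalues. Their size determines how unstable the exact computations are and how much a low-rank approximation discards.

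These eigenvalues are usually studied through the integral operator with the same kernel. Wielandt (1956) gave error bounds for quadrature approximations to its eigenvalues. Newsam (1988) showed that decay bounds derived from smoothness carry over to certain discretizations, and Cai and Vassilevski (2020) compared Galerkin and Nyström eigenvalues for kernels of exponential type. For independently sampled locations, see Koltchinskii and Giné (2000) and Braun (2006). Karvonen and Oates (2026) give a recent account of ill-conditioning for the Gaussian kernel.

Theorem 1 of Zhang (2023) assumes no stationarity, no random sampling and no smoothness beyond continuity. Its original proof, the only one we know of, passes through an optimal low-rank approximation of the kriging predictor and an eigenvalue comparison of Santin and Schaback (2016). We prove the theorem without either. Each observation is split into a block average and a residual. The block averages have eigenvalues dominated by those of the operator, and the residuals have small total variance.

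Section 2 states the theorem in a stronger, termwise form. Section 3 compares the two proofs and credits the ingredients of ours. Section 4 notes two variants. The Appendix contains the complete proofs.

## 2. Eigenvalue Bounds for the Kernel Matrix

Let $Y(s)$ be a real process with mean 0 and continuous covariance function $K$ on a compact set $D\subset R^d$, and put $M=\max_{s\in D}K(s,s)$. We write $|\Omega|$ for the volume of a set and $\Delta(\Omega)$ for its diameter. For symmetric matrices, $A_1\preceq A_2$ means that $A_2-A_1$ is positive semidefinite.

The operator $(Tf)(s)=\int_DK(s,x)f(x)\,dx$ on $L_2(D)$ is compact, self-adjoint and positive semidefinite. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if its rank is finite, are the Karhunen–Loève (KL) eigenvalues, and they tend to 0. Integrals of $Y$ are taken in mean square, so that for bounded measurable $f$,

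$$
E\Big(\int_D f(x)Y(x)\,dx\Big)^2=\langle Tf,f\rangle . \tag{1}
$$

We use the Courant–Fischer max–min principle (Lax, 2002, Chapter 28). If $A$ is a compact, self-adjoint, positive semidefinite operator on a Hilbert space, for example a covariance matrix, then its $i$th largest eigenvalue is

$$
\lambda_i(A)=\max_{\dim S=i}\ \min_{0\ne f\in S}\frac{\langle Af,f\rangle}{\|f\|^2}, \tag{2}
$$

where $S$ ranges over linear subspaces. In particular, $A_1\preceq A_2$ implies $\lambda_i(A_1)\le\lambda_i(A_2)$.

For distinct locations $s_1,\dots,s_n\in D$, let $V_n=(K(s_j,s_l))_{j,l=1}^n$ and $\lambda_{n,i}=\lambda_i(V_n)$. The Voronoi cells and their largest diameter are

$$
D_j=\{x\in D:\|x-s_j\|=\min_l\|x-s_l\|\},\qquad \delta_{\max}=\max_j\Delta(D_j).
$$

Following Zhang (2023), we measure the local behaviour of the kernel by

$$
c(\delta)=\inf\big\{(K(x_1,x_2)/K(x_2,x_2))^2:\ x_1,x_2\in D,\ \|x_1-x_2\|\le\delta\big\}.
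$$

This definition presupposes $K(s,s)>0$ on $D$, which we assume. Taking $x_1=x_2$ shows that $0\le c(\delta)\le1$. A positive number divided by 0 is read as $\infty$.

**Theorem 1.** *Suppose that $0<\max_j|D_j|\le\gamma\min_j|D_j|$, and write $c=c(\delta_{\max})$. There are numbers $\varepsilon_{n,1},\dots,\varepsilon_{n,n}\ge0$ such that*

$$
\frac{\lambda_{n,i}}{n}\le\frac{2\gamma}{|D|}\,\lambda_i+\varepsilon_{n,i}\quad(1\le i\le n),
\qquad
\sum_{i=1}^n\varepsilon_{n,i}\le4M(1-\sqrt c\,). \tag{3}
$$

*Consequently, for every $0\le k\le n$,*

$$
\frac1n\sum_{i=k+1}^n\lambda_{n,i}\le\frac{2\gamma}{|D|}\sum_{i=k+1}^n\lambda_i+2M\Big(\frac1{c(\delta_{\max})}-1\Big). \tag{4}
$$

Inequality (4) is Theorem 1 of Zhang (2023), with its constants identified as $C_1=2\gamma/|D|$ and $C_2=2M$. Inequality (3) says more: the comparison holds for each eigenvalue, and a single error allowance covers all $n$ of them. Zhang's further hypothesis $\delta_{\max}\to0$ is needed only for the conclusion about ill-conditioning, which is Corollary 1 of that paper.

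**Corollary 1.** *Suppose that the condition of Theorem 1 holds for all $n$ with the same $\gamma$, and that $\delta_{\max}\to0$ as $n\to\infty$. If $i=i(n)\le n$ tends to infinity, then $\lambda_{n,1}/\lambda_{n,i}\to\infty$.*

## 3. Block Averages versus the Predictive Process

Both proofs connect $V_n$ to $T$ through an intermediate object. In Zhang (2023) this is the predictive process, the projection of $Y(s)$ onto the span of the observations. Four results of that paper are then combined:

- the optimal low-rank approximation within this span, obtained from the KL expansion of the predictive process and the optimality of its truncation (Theorem 3);
- the optimality of the discrete KL expansion (Theorem 4);
- a comparison of pointwise and integrated projection errors (Lemma 1);
- a comparison of the KL eigenvalues of the two processes, taken from Santin and Schaback (2016) (Lemma 2).

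Our intermediate object is the vector of averages of $Y$ over the cells. A linear combination of these averages is an integral of $Y$, so by (1) its variance is already a value of the quadratic form of $T$. The link to $T$ is then immediate, and the rest concerns $n\times n$ matrices. None of the four results is used, and neither is the KL expansion or Mercer's theorem. The eigenvalues $\lambda_i$ with $i>n$ never enter, so no extra argument is needed to stop the right-hand sum in (4) at $n$.

The individual ingredients are not new. Step 1 of the proof is the classical Rayleigh–Ritz bound for Galerkin eigenvalues. From Zhang (2023) we keep the cell-by-cell comparison of $Y(x)$ with $Y(s_j)$, the lower bound on cell volumes and the use of $(a+b)^2\le2a^2+2b^2$. Step 3 adds nonnegative eigenvalue increments to obtain a trace, as in the proof of the Lidskii–Mirsky–Wielandt theorem by Li and Mathias (1999). A related majorization, by a low-rank matrix plus a matrix with small diagonal, is used by Janz, Akhavan and Tsybakov (2026, Theorem 1) to bound effective dimension. The contribution here is to combine these ideas into a direct proof of (3), and hence of (4).

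## 4. Concluding Remarks

Two variants follow by changing one line of the proof. First, for any $t>0$, Step 3 may use $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$. This gives (4) with $C_1=(1+t)\gamma/|D|$ and $C_2=(1+1/t)M$.

Second, the signs $\sigma_j$ in the proof are present only because $c(\delta)$ ignores the sign of $K$. Taking $\sigma_j\equiv1$ gives (3) with the error bound

$$
\sum_{i=1}^n\varepsilon_{n,i}\le2\sup_{\|s-x\|\le\delta_{\max}}E\big(Y(s)-Y(x)\big)^2 .
$$

This version holds even if the variance vanishes somewhere in $D$, and for every continuous $K$ its right side tends to 0 with $\delta_{\max}$.

## 5. Appendix

**Proof of Theorem 1.** Let $\sigma_j(x)=1$ if $K(s_j,x)\ge0$ and $\sigma_j(x)=-1$ otherwise. Define the block averages and residuals

$$
X_j=\frac1{|D_j|}\int_{D_j}\sigma_j(x)Y(x)\,dx,\qquad U_j=Y(s_j)-X_j .
$$

Let $B$ and $R$ be the covariance matrices of $X=(X_1,\dots,X_n)'$ and $U=(U_1,\dots,U_n)'$.

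*Step 1: the block averages.* The cells cover $D$ and overlap only within hyperplanes, which have volume 0. By the volume condition, each has volume at least $m=|D|/(n\gamma)$. For $v\in R^n$ put $f_v=\sum_jv_j\sigma_j1_{D_j}/|D_j|$. The linear map $v\mapsto f_v$ is injective, and $v'X=\int_Df_v(x)Y(x)\,dx$. Using (1),

$$
v'Bv=\langle Tf_v,f_v\rangle,\qquad \|f_v\|^2=\sum_j\frac{v_j^2}{|D_j|}\le\frac{\|v\|^2}{m}.
$$

Thus the Rayleigh quotient of $T$ at $f_v$ is at least $m$ times that of $B$ at $v$. Since the map preserves the dimension of subspaces, (2) gives

$$
\lambda_i(B)\le\frac{\lambda_i}{m}=\frac{n\gamma}{|D|}\,\lambda_i\qquad(1\le i\le n). \tag{5}
$$

*Step 2: the residuals.* For $x\in D_j$ we have $\|x-s_j\|\le\delta_{\max}$, so $|K(s_j,x)|$ is at least $\sqrt c\,K(s_j,s_j)$ and at least $\sqrt c\,K(x,x)$. Hence

$$
E\big(Y(s_j)-\sigma_j(x)Y(x)\big)^2=K(s_j,s_j)+K(x,x)-2|K(s_j,x)|\le2M(1-\sqrt c\,).
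$$

The residual $U_j$ is the average of $Y(s_j)-\sigma_j(x)Y(x)$ over $x\in D_j$. By Jensen's inequality $EU_j^2$ obeys the same bound, and so

$$
\operatorname{tr}R\le2nM(1-\sqrt c\,). \tag{6}
$$

*Step 3: the sum.* For every $v$,

$$
v'V_nv=E(v'X+v'U)^2\le2\,v'Bv+2\,v'Rv,
$$

so $V_n\preceq2(B+R)$. Set $\varepsilon_{n,i}=(2/n)\{\lambda_i(B+R)-\lambda_i(B)\}$. These numbers are nonnegative because $B\preceq B+R$. Their sum is $(2/n)\operatorname{tr}R$, which is at most $4M(1-\sqrt c\,)$ by (6). By (2) and (5),

$$
\frac{\lambda_{n,i}}n\le\frac2n\lambda_i(B+R)=\frac2n\lambda_i(B)+\varepsilon_{n,i}\le\frac{2\gamma}{|D|}\,\lambda_i+\varepsilon_{n,i}.
$$

This proves (3). Summing over $k<i\le n$ gives (4), since for $0<c\le1$,

$$
\frac1c-1=(1-\sqrt c\,)\,\frac{1+\sqrt c}{c}\ge2(1-\sqrt c\,),
$$

and (4) is trivial when $c=0$. $\square$

**Proof of Corollary 1.** Let $a=\min_{s\in D}K(s,s)>0$. Since $K$ is uniformly continuous, $c(\delta_{\max})\to1$. Also $\lambda_i\to0$, so (3) gives $\lambda_{n,i}/n\to0$.

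By uniform continuity again, $D$ can be split into $N$ sets, independent of $n$, such that $K(s,x)\ge a/2$ whenever $s$ and $x$ lie in the same set. One of these sets contains $r\ge n/N$ locations. If $v$ is the indicator vector of those locations, then

$$
\lambda_{n,1}\ge\frac{v'V_nv}{v'v}\ge\frac{ra}{2}\ge\frac{na}{2N}.
$$

Therefore $\lambda_{n,1}/\lambda_{n,i}\to\infty$. $\square$

## References

Braun, M. L. (2006) Accurate error bounds for the eigenvalues of the kernel matrix. *Journal of Machine Learning Research*, **7**, 2303–2328.

Cai, D. and Vassilevski, P. S. (2020) Eigenvalue problems for exponential-type kernels. *Computational Methods in Applied Mathematics*, **20**, 61–78.

Janz, D., Akhavan, A. and Tsybakov, A. B. (2026) Maximum effective dimension and information gain. arXiv:2608.24450.

Karvonen, T. and Oates, C. J. (2026) Why not to use the Gaussian kernel. arXiv:2608.26974.

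Koltchinskii, V. and Giné, E. (2000) Random matrix approximation of spectra of integral operators. *Bernoulli*, **6**, 113–167.

Lax, P. D. (2002) *Functional Analysis*. New York: Wiley.

Li, C.-K. and Mathias, R. (1999) The Lidskii–Mirsky–Wielandt theorem – additive and multiplicative versions. *Numerische Mathematik*, **81**, 377–413.

Newsam, G. N. (1988) On the asymptotic distribution of the eigenvalues of discretizations of a compact operator. *Proceedings of the Centre for Mathematical Analysis, Australian National University*, **17**, 92–105.

Santin, G. and Schaback, R. (2016) Approximation of eigenfunctions in kernel-based spaces. *Advances in Computational Mathematics*, **42**, 973–993.

Wielandt, H. (1956) Error bounds for eigenvalues of symmetric integral equations. *Proceedings of Symposia in Applied Mathematics*, **6**, 261–282.

Zhang, H. (2023) Spatial process approximations: assessing their necessity. arXiv:2311.03201.
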